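# A Short Proof of Completeness for Causal Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern gave five sound and complete axiom systems for reasoning about structural equations, covering two languages and three classes of causal models. All five results are derived here from one short argument. A complete, consistent set of formulas declares certain states to be the possible outcomes of each intervention. The composition axiom makes every outcome a solution of the equations; independently, the reversibility axiom makes every solution an outcome. The only result assumed is the completeness of propositional logic.

## 1 INTRODUCTION

Much of the work on counterfactuals in AI and statistics rests on structural equations [Pearl 1995], so it matters which principles suffice for reasoning about them. Galles and Pearl [1997, 1998] singled out three, *effectiveness*, *composition*, and *reversibility*, and proved a completeness theorem for models with a given causal ordering. Halpern [1998, 2000] dispensed with the given ordering and axiomatized

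1. the recursive models,
2. the models in which every intervention has exactly one solution,
3. all models.

He treats the first two classes in a language $\mathcal L_{\rm uniq}$, and all three in a richer language $\mathcal L^+$.

Halpern reads equations off a maximal consistent set of formulas and then shows that they satisfy the set. For $\mathcal L_{\rm uniq}$, this takes an induction in which existence and uniqueness of solutions are established together. The recursive case also relies on a derivation of reversibility from the other axioms. For $\mathcal L^+$, he sketches a reduction to a modal normal form and a second induction, leaving two of the three classes to the reader. The same scheme is used in later work [Beckers, Halpern, and Hitchcock 2023].

I give one proof for all five systems. Call a state an *outcome* of an intervention if the formulas declare it possible after that intervention. The proof rests on two facts:

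- by composition, every outcome is a solution;
- by reversibility, every solution is an outcome.

Each takes a few lines, and neither uses the other. The second needs only a weak form of reversibility, which is immediate in both languages. The two inductions therefore shrink to one choice of a minimal counterexample. Existence and uniqueness of solutions need no argument of their own. For recursive models one inclusion is enough, so reversibility never has to be derived. The normal form is not needed either, since the outcomes can be defined as the models of a propositional theory.

Several ingredients are borrowed. The definition of the equations is Halpern's, as is the idea of applying reversibility to interventions that set one more variable. That composition does the work in recursive models goes back to Galles and Pearl [1998]. What I call *tables* are the generalized structural-equations models of Peters and Halpern [2021], whose Theorems 3.4 and 3.5 say that tables satisfying the $\mathcal L^+$ axioms come from causal models. Ibeling and Icard [2023] give a related representation result for potential outcomes. For $\mathcal L^+$, the first step of my proof re-proves the completeness theorem for tables of Halpern and Peters [2022, Theorem 5.2]. None of these results is assumed.

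Section 2 fixes notation. Section 3 states the theorems and settles two points of formulation that affect the class of all models. Section 4 concludes, and the proofs are in the appendix.

## 2 SYNTAX AND SEMANTICS

**Causal Models** Fix a *signature* $\mathcal S$: a finite set $\mathcal U$ of exogenous variables, a finite nonempty set $\mathcal X$ of endogenous variables, and a finite nonempty set $V_Y$ of values for each variable $Y$. A *context* $u$ assigns values to the variables in $\mathcal U$. A *state* $v$ assigns a value $v_X$ to each $X\in\mathcal X$.

An *intervention* $I$ assigns values to some of the variables in $\mathcal X$; the others are *free* in $I$. I write $I\subseteq v$ if $v$ extends $I$, and $v_{-X}$ for the restriction of $v$ to $\mathcal X-\{X\}$. If $W$ is free in $I$ and $w\in V_W$, then $Iw$ is $I$ together with $W\leftarrow w$. This notation always presupposes that $W$ is free in $I$.

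A *causal model* $T$ has a function $F_X$ for each $X\in\mathcal X$, giving a value of $X$ in terms of the values of all the other variables. Its set of *solutions* under $I$ in context $u$ is

$$\mathrm{Sol}_T(I,u)=\{v\supseteq I:\ v_X=F_X(u,v_{-X})\text{ for every }X\text{ free in }I\}.$$

Let $\mathcal T$ be the class of all causal models over $\mathcal S$. Let $\mathcal T_{\rm uniq}$ consist of those for which every $\mathrm{Sol}_T(I,u)$ is a singleton. Let $\mathcal T_{\rm rec}$ consist of the *recursive* ones, which have a total order $\prec$ on $\mathcal X$ such that $F_X$ does not depend on $Y$ when $X\prec Y$. Solving the equations in this order shows that $\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$.

**Syntax** An *event* in context $u$ is a Boolean combination of atoms $X(u)=x$, where $X\in\mathcal X$ and $x\in V_X$. Let $\mathit{true}(u)$ be a tautologous event and $\mathit{false}(u)$ its negation. A *basic formula* has the form $[I]\varphi$, where $\varphi$ is an event, and $\langle I\rangle\varphi$ stands for $\neg[I]\neg\varphi$.

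The language $\mathcal L^+$ consists of the Boolean combinations of basic formulas, whose contexts may differ from one another. In the sublanguage $\mathcal L_{\rm uniq}$, each basic formula has the form $[I](X(u)=x)$, also written $X_I(u)=x$.

**Semantics** A *table* $O$ assigns to each $I$ and $u$ a set $O(I,u)$ of states extending $I$, called *outcomes*. It is *functional* if all these sets are singletons. For an event $\varphi$ in context $u$, put $O\models[I]\varphi$ if $\varphi$ holds in every state of $O(I,u)$. Boolean connectives have their usual meaning. A formula is true in a causal model $T$ exactly if it is true in the table $\mathrm{Sol}_T$.

## 3 COMPLETE AXIOMATIZATIONS

Every system below has modus ponens (MP) as its only rule. A system is *sound and complete* for a class of models if it proves exactly the formulas of its language that are true throughout the class.

For distinct $Y,Z\in\mathcal X$, let $Y\rightsquigarrow Z$ be the disjunction of the formulas $Z_{Iy}(u)=z'\wedge Z_I(u)=z$ over all $I$, $y$, $u$, and $z\ne z'$. The axioms for $\mathcal L_{\rm uniq}$ are these.

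- **C0.** Propositional tautologies.
- **C1.** $X_I(u)=x\Rightarrow X_I(u)\neq x'$, for $x\ne x'$.
- **C2.** $\bigvee_{x\in V_X}X_I(u)=x$.
- **C3.** $(W_I(u)=w\wedge Y_I(u)=y)\Rightarrow Y_{Iw}(u)=y$. (composition)
- **C4.** $X_{Ix}(u)=x$. (effectiveness)
- **C5.** $(Y_{Iw}(u)=y\wedge W_{Iy}(u)=w)\Rightarrow Y_I(u)=y$, for $W\ne Y$. (reversibility)
- **C6.** $(X_0\rightsquigarrow X_1\wedge\dots\wedge X_{k-1}\rightsquigarrow X_k)\Rightarrow\neg(X_k\rightsquigarrow X_0)$. (recursiveness)

The proviso $W\neq Y$ is tacit in the original and explicit in [Halpern 2013]. The system $\mathrm{AX}_{\rm uniq}$ has axioms C0–C5, and $\mathrm{AX}_{\rm rec}$ has C0–C4 and C6.

**Theorem 3.1** [Halpern 1998, Theorem 3.2]**:** *In the language $\mathcal L_{\rm uniq}$, the systems $\mathrm{AX}_{\rm uniq}$ and $\mathrm{AX}_{\rm rec}$ are sound and complete for $\mathcal T_{\rm uniq}$ and $\mathcal T_{\rm rec}$, respectively.*

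**Proof:** Deferred to Appendix A. ∎

The axioms for $\mathcal L^+$ come next. Apart from D0 and D6, each concerns one arbitrary context, which I suppress.

- **D0.** Propositional tautologies.
- **D1.** $[I](X=x\Rightarrow X\ne x')$, for $x\ne x'$.
- **D2.** $[I]\bigvee_{x\in V_X}X=x$.
- **D3.** $\langle I\rangle(W=w\wedge\vec Y=\vec y)\Rightarrow\langle Iw\rangle(\vec Y=\vec y)$. (composition)
- **D4.** $[Ix](X=x)$. (effectiveness)
- **D5.** $\big(\langle Iy\rangle(W=w\wedge\vec Z=\vec z)\wedge\langle Iw\rangle(Y=y\wedge\vec Z=\vec z)\big)\Rightarrow\langle I\rangle(W=w\wedge Y=y\wedge\vec Z=\vec z)$, where $W\ne Y$ and $\vec Z$ lists the other variables free in $I$. (reversibility)
- **D6.** The same as C6.
- **D7.** $([I]\varphi\wedge[I](\varphi\Rightarrow\psi))\Rightarrow[I]\psi$.
- **D8.** $[I]\varphi$, for each tautology $\varphi$.
- **D9.** $\langle I\rangle\mathit{true}\wedge\bigvee_{x\in V_X}[I](X=x)$, if no variable other than $X$ is free in $I$.
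- **D10.** The formula in D9, for all $I$ and $X$.

The system $\mathrm{AX}^+$ has axioms D0–D5 and D7–D9. Adding D10 gives $\mathrm{AX}^+_{\rm uniq}$, and adding D6 as well gives $\mathrm{AX}^+_{\rm rec}$.

**Theorem 3.2** [Halpern 1998, Theorem 3.3]**:** *In the language $\mathcal L^+$, the systems $\mathrm{AX}^+$, $\mathrm{AX}^+_{\rm uniq}$, and $\mathrm{AX}^+_{\rm rec}$ are sound and complete for $\mathcal T$, $\mathcal T_{\rm uniq}$, and $\mathcal T_{\rm rec}$, respectively.*

**Proof:** Deferred to Appendix A. ∎

Two points in this formulation are needed for the claim about $\mathcal T$ to be true. First, the original D9 omits the case where $I$ sets every variable. Beckers, Halpern, and Hitchcock [2023] add it, remarking that it seems necessary. The addition changes nothing in the systems with D10, and the following example confirms that $\mathrm{AX}^+$ is incomplete without it.

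**Example 3.3:** Take one context and one endogenous variable $X$, with values $0$ and $1$. Let the empty intervention and $X\leftarrow0$ have the sole outcome $X=0$, and let $X\leftarrow1$ have no outcomes. This table satisfies D0–D5, D7, D8, and the original D9, and hence everything they prove. It falsifies $\langle X\leftarrow1\rangle\mathit{true}$, which is true in every causal model. ∎

Second, Halpern's truth definition evaluates a basic formula in a single context, and I have accordingly given each event a single context. His syntax can also be read as allowing several contexts inside one event. On that reading $\mathrm{AX}^+$ is unsound, whatever meaning the extra formulas receive.

**Example 3.4:** Let $X$ and $Y$ be binary. Take the equations $X=Y$, $Y=1-X$ in context $u$, and $X=Y$, $Y=0$ in context $u'$. There is a solution in $u'$ but none in $u$, so $[\emptyset]\mathit{false}(u)\Rightarrow[\emptyset]\mathit{false}(u')$ is false. Yet D8 and D7 derive it from the tautology $\mathit{false}(u)\Rightarrow\mathit{false}(u')$. ∎

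The more liberal reading can still be covered. For an event $\varphi$ with several contexts, let $[I]\varphi$ mean that $\varphi$ holds for every choice of one solution in each context that $\varphi$ mentions. Halpern [2000] adds an axiom for such events:

- **D11.** $\langle I\rangle\bigwedge_i\varphi_i\Leftrightarrow\bigwedge_i\langle I\rangle\varphi_i$, where the $\varphi_i$ are single-context events with distinct contexts.

**Corollary 3.5:** *Suppose that events may mix contexts, in D7 and D8 as elsewhere. Then $\mathrm{AX}^+_{\rm uniq}$ and $\mathrm{AX}^+_{\rm rec}$ remain sound and complete. So does $\mathrm{AX}^+$, provided that D11 is added and D7 is limited to instances in which $\psi$ mentions every context that $\varphi$ does.*

**Proof:** Deferred to Appendix A. ∎

## 4 CONCLUSION

The equations of a model can be read off the interventions that leave one variable free. Composition carries an outcome from any intervention to those, and reversibility carries it back.

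Keeping the two directions apart also explains why recursive models need only one of the two axioms: an inclusion between singletons is an equality. Either inclusion will do, so the proof also shows that $\mathrm{AX}_{\rm rec}$ remains complete when C3 is replaced by C5.

## A PROOFS

Consider three conditions on a table $O$. Each is required in every context; I drop the context from the notation when it is fixed.

- **(Det)** If at most one variable is free in $I$, then $O(I)$ is a singleton.
- **(Comp)** If $v\in O(I)$ and $W$ is free in $I$, then $v\in O(Iv_W)$.
- **(Rev)** If at least two variables are free in $I$, and $v\in O(Iv_W)$ for *every* $W$ free in $I$, then $v\in O(I)$.

A table satisfying (Det) defines a causal model $T_O$: when $X$ is the only variable free in $I$, let $F_X(u,I)$ be the value of $X$ in the one member of $O(I,u)$.

**Lemma A.1:** *Let $O$ satisfy (Det), and let $T=T_O$.*

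*(a) If $O$ satisfies (Comp), then $O(I)\subseteq\mathrm{Sol}_T(I)$ for all $I$.*

*(b) If $O$ satisfies (Rev), then $\mathrm{Sol}_T(I)\subseteq O(I)$ for all $I$.*

**Proof:** By (Det) and the definition of $T$, we have $O(I)=\mathrm{Sol}_T(I)$ whenever at most one variable is free in $I$.

(a) Let $v\in O(I)$ and let $X$ be free in $I$. Set the other free variables, one at a time, to their values in $v$. By (Comp), $v$ remains an outcome. Thus $v\in O(v_{-X})=\mathrm{Sol}_T(v_{-X})$, so $v$ satisfies the equation for $X$.

(b) Suppose that $v\in\mathrm{Sol}_T(I)-O(I)$, where $I$ has as few free variables as possible. It must have at least two. For each free $W$, the state $v$ is a solution under $Iv_W$, so $v\in O(Iv_W)$ by minimality. Then (Rev) gives $v\in O(I)$, a contradiction. ∎

I use propositional completeness in the following standard form.

**(P)** *If $\psi$ is true under every truth assignment that satisfies a set $\Gamma$ of propositional formulas, then $\psi$ can be derived from $\Gamma$ and tautologies by MP.*

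**Theorems 3.1 and 3.2:** *Each of the five systems is sound and complete for its class of models.*

**Proof of soundness:** Axioms C0, D0–D2, D4, D7, and D8 hold in every table, and MP preserves truth. D9 holds because the equations determine a lone free variable. D10, C1, C2, and C4 hold when solutions are unique. The definition of a solution also gives two facts.

1. A solution $v$ under $I$ is a solution under $Iv_W$, which imposes fewer equations.
2. If $v$ is a solution under both $Iv_W$ and $Iv_Y$, with $W\ne Y$, then it is a solution under $I$. Indeed, each variable free in $I$ is free in at least one of the two.

These give D3 and D5, and fact 1 gives C3 in $\mathcal T_{\rm uniq}$. Suppose that the antecedent of C5 holds in a model in $\mathcal T_{\rm uniq}$. By fact 1, the solutions under $Iw$ and $Iy$ are both solutions under $Iwy$, so they coincide. By fact 2, this state is the solution under $I$, which proves C5.

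Finally, in a recursive model, setting $Y$ leaves the values of all earlier variables unchanged. Hence $Y\rightsquigarrow Z$ implies $Y\prec Z$, which gives C6 and D6. ∎

**Proof of completeness:** Let $\varphi$ be unprovable in one of the five systems. Regard the basic formulas of its language as propositional letters. By (P), some truth assignment $\alpha$ makes all the axioms true and $\varphi$ false. It suffices to find a model in the appropriate class that agrees with $\alpha$.

*Step 1: Some table $O$ agrees with $\alpha$.* Fix $I$ and $u$.

In $\mathcal L_{\rm uniq}$, C1 and C2 give each $X$ exactly one value $x$ such that $\alpha$ makes $X_I(u)=x$ true. These values form a state, which extends $I$ by C4. Let it be the only member of $O(I,u)$.

In $\mathcal L^+$, let $\Gamma$ be the set of events $\psi$ in context $u$ such that $\alpha$ makes $[I]\psi$ true. Let $O(I,u)$ be the set of truth assignments to the atoms $X(u)=x$ that satisfy $\Gamma$. By D1, D2, and D4, these assignments are states extending $I$. By D8 and D7, $\Gamma$ contains the tautologies and is closed under MP. So, by (P), an event is in $\Gamma$ iff it holds throughout $O(I,u)$.

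In either language, $O$ agrees with $\alpha$ on basic formulas, and hence on all formulas. In particular, it satisfies the axioms.

*Step 2: The axioms give the three conditions.* For $\mathrm{AX}^+$, D9 gives (Det). For the other four systems $O$ is functional, by construction or by D10, so (Det) holds there too.

(Comp) is C3 with $Y$ ranging over $\mathcal X$, or D3 with $\vec Y$ listing $\mathcal X$.

(Rev) follows from either reversibility axiom. Assume its hypothesis. Then D5, applied to any two free variables, gives $v\in O(I)$. To use C5 instead, take any free $Y$ and a second free variable $W$. Since $O$ is functional, it satisfies $Y_{Iv_W}=v_Y$ and $W_{Iv_Y}=v_W$, and therefore $Y_I=v_Y$. As $Y$ was an arbitrary free variable, $O(I)=\{v\}$.

*Step 3: The model $T=T_O$ is as required.* For $\mathrm{AX}^+$, $\mathrm{AX}_{\rm uniq}$, and $\mathrm{AX}^+_{\rm uniq}$, Lemma A.1 gives $O=\mathrm{Sol}_T$. In the last two cases $O$ is functional, so $T\in\mathcal T_{\rm uniq}$.

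For the two recursive systems, suppose that $F_Z$ depends on $Y$. Then $F_Z(u,Iy)\ne F_Z(u,Iy')$ for some $u$, $y$, $y'$ and some $I$ whose free variables are $Y$ and $Z$. These are the values of $Z$ in $O(Iy,u)$ and $O(Iy',u)$. At least one of them differs from its value in $O(I,u)$, so $O\models Y\rightsquigarrow Z$. By C6 (or D6), the dependence relation thus has no cycles, and a topological ordering shows that $T\in\mathcal T_{\rm rec}$. Both sides of the inclusion in Lemma A.1(a) are now singletons, so again $O=\mathrm{Sol}_T$. ∎

This proves both theorems. The remaining argument is needed only for events that mix contexts.

**Proof of Corollary 3.5:** D8 and D11 are plainly sound. The limited D7 is sound because a choice of solutions for the contexts of $\psi$ restricts to one for the contexts of $\varphi$. The full D7 is sound in $\mathcal T_{\rm uniq}$, where each context offers exactly one choice.

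For completeness, choose $\alpha$ as before. The proof above gives a model $T$ in the right class that agrees with $\alpha$ on single-context basic formulas. Fix $I$ and a nonempty set $K$ of contexts. Let $\Gamma$ consist of the events $\psi$ with contexts in $K$ such that $\alpha$ makes $[I]\psi$ true. Let $M$ be the set of truth assignments to the atoms with contexts in $K$ that satisfy $\Gamma$. By D1 and D2, its members are tuples $(v^u)_{u\in K}$ of states.

An event $\theta$ whose contexts are exactly $K$ lies in $\Gamma$ iff it holds throughout $M$. For the nontrivial direction, (P) supplies a tautology $\psi_1\Rightarrow(\cdots\Rightarrow(\psi_m\Rightarrow\theta))$ with each $\psi_i\in\Gamma$. Then D8 and $m$ uses of the limited D7 put $\theta$ in $\Gamma$. It remains to show that $M=\prod_{u\in K}\mathrm{Sol}_T(I,u)$.

Suppose first that D11 is available. Take $\theta$ to be the negation of $\bigwedge_{u\in K}\vec X(u)=v^u$, where $\vec X$ lists $\mathcal X$. This shows that $(v^u)\in M$ iff $\alpha$ makes $\langle I\rangle\bigwedge_{u\in K}\vec X(u)=v^u$ true. By D11, that holds iff each $v^u$ is in $\mathrm{Sol}_T(I,u)$.

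In the other two systems, the product has a single element. For each $u\in K$, the set $\Gamma$ contains the event describing the solution in $u$, so $M$ is contained in the product. If $M$ were empty, $\Gamma$ would contain a contradiction. Then D8 and the full D7 would make $[I]\mathit{false}(u)$ true, contrary to D10. ∎

## References

Beckers, S., J. Y. Halpern, and C. Hitchcock (2023). Causal models with constraints. arXiv:2301.06845.

Galles, D. and J. Pearl (1997). Axioms of causal relevance. *Artificial Intelligence 97*, 9–43.

Galles, D. and J. Pearl (1998). An axiomatic characterization of causal counterfactuals. *Foundations of Science 3*, 151–182.

Halpern, J. Y. (1998). Axiomatizing causal reasoning. In *Proc. Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1408.1482.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research 12*, 317–337.

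Halpern, J. Y. (2013). From causal models to counterfactual structures. *Review of Symbolic Logic 6*(2). arXiv:1106.2647.

Halpern, J. Y. and S. Peters (2022). Reasoning about causal models with infinitely many variables. In *Proc. AAAI 2022*. arXiv:2112.11362.

Ibeling, D. and T. Icard (2023). Comparing causal frameworks: potential outcomes, structural models, graphs, and abstractions. arXiv:2306.14351.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika 82*(4), 669–710.

Peters, S. and J. Y. Halpern (2021). Causal modeling with infinitely many variables. arXiv:2112.09171.
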